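# The Exact Variation of Typical Price Paths with Jumps: A Reduction to Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rough a price path can be if a trader who never goes into debt is not to become infinitely rich. Vovk (2011) showed that nonnegative paths with jumps then have finite $p$-variation for every $p>2$. He left open whether, like continuous paths, they have finite variation for Taylor's gauge $u^2/(2\log\log(1/u))$. We prove that they do, by a reduction to adaptive online learning. More generally, we give an integral test that decides, for *every* gauge, whether typical paths have finite variation, and we compute the limiting variation exactly. No probability model and no bound on the jumps is assumed.

## 1 Introduction

A classical way to measure the roughness of a function $\omega:[0,1]\to\mathbb R$ is through the sums

$$v_\varphi(\omega;\delta)=\sup\sum_i\varphi\big(|\omega(t_i)-\omega(t_{i-1})|\big),$$

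where the supremum is over partitions $0=t_0<\dots<t_n=1$ of mesh at most $\delta$. Here $\varphi$ is a *gauge*: a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. The *$\varphi$-variation* is $v_\varphi(\omega)=v_\varphi(\omega;1)$, and the *limiting $\varphi$-variation* is $w_\varphi(\omega)=\lim_{\delta\downarrow0}v_\varphi(\omega;\delta)$. We write $v_p$ when $\varphi(u)=u^p$.

Brownian paths have finite $v_p$ exactly when $p>2$. Taylor (1972) located the boundary at the gauge

$$\psi(u)=\frac{u^2}{2\log\log\max\{1/u,\,e^e\}},$$

for which $v_\psi<\infty$ and $w_\psi=1$ almost surely. Every semimartingale is a time change of Brownian motion (Monroe, 1978), and so has finite $\psi$-variation too.

Our subject is the *probability-free* version of this theory. There, a property holds for *typical* price paths if a trader can turn one unit of capital into infinite capital, without risking debt, whenever the property fails. For continuous paths, Taylor's theorem holds in this sense (Vovk, 2012). For nonnegative paths with jumps, Vovk (2011) proved that $v_\varphi$ is typically finite when $\varphi$ satisfies a doubling condition and

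$$\sum_{k\ge0}4^k\varphi(2^{-k})<\infty. \tag{1}$$

This condition already fails for $u^2/\log(1/u)$, which is far smaller than $\psi$. Vovk pointed out the gap and left it open.

The obstacle is leverage. Iterated logarithms come from exponential martingales, whose leverage grows without bound at small scales, and a single jump bankrupts a trader who follows them. A probabilist would remove the large jumps and subtract their compensator. Without a probability measure there is no compensator.

We get around this with an idea from nonparametric regression. Baby, Zhao and Wang (2021) estimate functions of bounded variation by running sleeping experts at geometrically spaced scales, so that regret is controlled on every interval. They then sum the local guarantees over a partition that only the analysis knows. We use this reduction in the opposite direction. A learner with small positions earns almost nothing on a typical path, so its regret bounds become constraints on the path. These constraints hold for all partitions at once, which is what a variation bound requires.

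Define

$$\gamma(\varphi)=\inf\Big\{g>0:\ \int_0^1\exp\Big(-\frac{g\,u^2}{2\varphi(u)}\Big)\frac{du}{u}<\infty\Big\},\qquad\inf\emptyset=\infty. \tag{2}$$

For example, $\gamma(u^p)=0$ for $p>2$, $\gamma(\psi)=1$, and $\gamma(u^2)=\infty$. Let $Q^c$ be the continuous part of the quadratic variation. We prove three things about typical nonnegative paths with jumps.

1. They have finite $\varphi$-variation if and only if $\gamma(\varphi)<\infty$. In particular, $v_\psi<\infty$.
2. When $\gamma(\varphi)<\infty$, they satisfy $w_\varphi=\gamma(\varphi)Q^c(1)+\sum_s\varphi(|\Delta\omega(s)|)$.
3. As $p\downarrow2$, they satisfy $v_p=(2Q^c(1)+o(1))\log\frac1{p-2}$.

### 1.1 Problem Setup

We use the framework of Vovk (2011), summarized in Fig. 1.

> 1. The trader splits a finite initial capital among countably many accounts and declares a simple strategy for each.
> 2. The market chooses a càdlàg path $\omega:[0,1]\to[0,\infty)$.
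> 3. Each account trades using only the prices seen so far. Its capital must stay nonnegative on every possible path.
> 4. The trader receives the total capital of the accounts at time $1$.
>
> *Figure 1: Trading protocol.*

Let $\Omega$ be the set of these paths, and let $\mathcal F_t$ be the universal completion of $\sigma(\omega(s):s\le t)$. By measurable projection, first entrance times of adapted right-continuous processes into closed sets are stopping times.

A *simple strategy* consists of stopping times $0=\sigma_0\le\sigma_1\le\cdots$, only finitely many of which are finite on each path, and bounded $\mathcal F_{\sigma_{i-1}}$-measurable *positions* $h_i$. Its *gain* is

$$G(t)=\sum_ih_i\big(\omega(\sigma_i\wedge t)-\omega(\sigma_{i-1}\wedge t)\big).$$

The *upper probability* $\overline{\mathbb P}(E)$ is the infimum of $\sum_nc_n$ over constants $c_n$ and gains $G_n$ such that $c_n+G_n\ge0$ everywhere and $\sum_n(c_n+G_n(1))\ge1$ on $E$. It is countably subadditive. A property holds *typically* if it fails only on a set of upper probability zero.

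We write $\|\cdot\|$ for the supremum norm and $\Delta\omega(s)=\omega(s)-\omega(s-)$. Time intervals have the form $I=(s,t]$, and $\omega(I)=\omega(t)-\omega(s)$.

### 1.2 Notes on novelty and contributions

We know of no improvement on criterion (1) for typical paths with jumps. Theorem 4 replaces it with a necessary and sufficient condition and identifies the constant. Since the theorem covers irregular gauges, it also adds to the continuous theory. We are not aware of the test (2) in this generality even for Brownian motion.

From Baby, Zhao and Wang we take the design of the reduction, rather than any of their theorems. The learner has to be different, because the loss is linear and the increments are unbounded. The main new point is that the losses caused by one jump, summed over all scales with the right weights, are at most a constant times the square of that jump. The quadratic variation therefore pays for all of them.

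### 1.3 Related Work

Lépingle (1976) proved that semimartingales have finite $p$-variation for $p>2$. Taylor's theorem has been extended to other Gaussian and related processes (Kawada and Kôno, 1973; Basse-O'Connor and Weber, 2016). These results depend on the law of the process.

The closest work is Vovk (2011), which adapts the upcrossing method of Bruneau and Stricker. Upcrossing strategies need no leverage, but they bound each scale separately, and this leads to the sum in (1). The sharp result for continuous paths (Vovk, 2012) rests on a probability-free Dubins–Schwarz theorem, which requires continuity.

Quadratic variation exists for typical paths with restricted jumps (Vovk, 2015) and for typical nonnegative paths (Łochowski, Perkowski and Prömel, 2018). Section 2 contains variants of their estimates. We prove these because we need a rate of convergence. Appendix A gives the origins of our learners.

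## 2 Preliminaries

### 2.1 Small positions give small gains

The following lemma is the only place where we construct debt-free accounts. The strategies to which it is applied may take positions of either sign.

**Lemma 1.** *If a simple strategy has $|h_i|\le H$, then for all $a,b>0$,*

$$\overline{\mathbb P}\big(\|G\|>a,\ \|\omega\|<b\big)\le5bH/a.$$

*Consequently, if gains $G_n$ have positions bounded by $H_n$ and $\sum_nH_n/a_n<\infty$, then typically $\|G_n\|\le a_n$ for all large $n$.*

### 2.2 Sampling and quadratic variation

The *sampling times of level $m$* are $\tau_0=0$ and

$$\tau_i=\inf\{t>\tau_{i-1}:|\omega(t)-\omega(\tau_{i-1})|\ge4^{-m}\}.$$

Only finitely many are finite. The *steps* are $d_i=\omega(\tau_i)-\omega(\tau_{i-1})$. Put $q_m(t)=\sum_{\tau_i\le t}d_i^2$.

**Proposition 2.** *Typically there is a nondecreasing càdlàg function $Q$ with $\|q_m-Q\|\le2^{-m}$ for all large $m$. It satisfies $Q(0)=0$ and $\Delta Q=(\Delta\omega)^2$.*

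Set $Q^c(t)=Q(t)-\sum_{s\le t}\Delta\omega(s)^2$. We also regard $Q$ and $Q^c$ as measures on $(0,1]$.

## 3 Main Results

### 3.1 Algorithm

Fix a tolerance $\eta\in(0,1/8]$ and put $c=1/(2(1-\eta))$. An expert has a *stake* $\lambda>0$ and a *threshold* $\ell>0$. A step $d$ is *large* for this expert if $\lambda|d|>\eta$, and *small* otherwise.

> **Expert$(\lambda,\ell)$.** Set $Z_0=0$ and $\rho=1/(e^\ell-1)$. For $i=1,2,\dots$:
>
> 1. Hold the position $h_i=\rho\,(e^{\lambda Z_{i-1}}-1)$.
> 2. Observe the step $d_i$.
> 3. Let $Z_i$ be the point of $[0,\ell/\lambda]$ nearest to $Z_{i-1}+d_i-c\lambda d_i^2$.
>
> *Figure 2: The expert at one scale.*

The position always lies in $[0,1]$. The expert sleeps while $Z=0$, and wakes when the price rises faster than its squared steps can account for. We run such experts on $d_i$ and on $-d_i$ over a geometric grid of stakes. An expert with stake $\lambda\ge2$ receives the steps of level $m=\lceil4\log_2\lambda\rceil$, and its gain is given weight $1/\lambda$.

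### 3.2 Performance Guarantees

Each expert competes with every trader who holds one share on a family of intervals chosen in hindsight.

**Proposition 3.** *For all real $d_1,\dots,d_n$ and every family of disjoint index intervals $I\subseteq\{1,\dots,n\}$, the expert of Fig. 2 satisfies*

$$\sum_I\Big(\sum_{i\in I}(d_i-c\lambda d_i^2)-\frac\ell\lambda\Big)_+\le\sum_{i=1}^nh_id_i+c\rho\lambda\sum_{i=1}^nd_i^2+\sum_{d_i\text{ large}}|d_i|.$$

Combining the scales gives our main result.

**Theorem 4.** *Let $\varphi$ be a gauge.*

*(a) If $\gamma(\varphi)<\infty$, then typically $v_\varphi(\omega)<\infty$ and*

$$w_\varphi(\omega)=\gamma(\varphi)\,Q^c(1)+\sum_{0<s\le1}\varphi(|\Delta\omega(s)|).$$

*(b) If $\gamma(\varphi)=\infty$, then typically $Q^c(1)>0$ implies $v_\varphi(\omega)=w_\varphi(\omega)=\infty$.*

*Proof sketch.* Take any partition. Assign a chunk whose increment has size about $u$ to an expert with $\ell\approx gu^2/(2\varphi(u))$ and $\lambda\approx2\ell/u$. Then $\varphi(u)$ is at most about $g$ times the quadratic variation of the chunk, plus a multiple of its term in Proposition 3 divided by $\lambda$. After this division, each of the three terms on the right of Proposition 3 is summable over scales. For the first this follows from Lemma 1, for the second from (2), and for the third from $\sum\Delta\omega^2<\infty$.

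For the lower bound, a second learner profits whenever steep rises are too rare. We collect these rises from coarse scales to fine ones. If the integral in (2) diverges, they cover almost all the mass of $Q^c$. The full proof is in Appendix B. ∎

**Corollary 5.** *Typical paths have finite $\varphi$-variation if and only if $\gamma(\varphi)<\infty$. In particular, they satisfy*

$$v_\psi(\omega)<\infty\qquad\text{and}\qquad w_\psi(\omega)=Q^c(1)+\sum_s\psi(|\Delta\omega(s)|).$$

*Proof.* For $\psi$, the integrand in (2) equals $u^{-1}(\log(1/u))^{-g}$ near zero, so $\gamma(\psi)=1$. Only necessity remains. Under the law of driftless geometric Brownian motion, every debt-free account is a supermartingale, so typical properties hold almost surely. Under this law $Q$ is the usual quadratic variation and $Q^c(1)>0$. Now apply Theorem 4(b). ∎

**Remark 6.** Since $e^{-x}\le1/x$, condition (1) implies $\gamma(\varphi)=0$. So the earlier criterion never reaches a gauge whose limiting variation detects $Q^c$.

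**Remark 7.** A gauge can pass the test without satisfying either (1) or $\varphi=O(\psi)$. Let $u_n\downarrow0$ very quickly and set $\varphi(u_n)=u_n^2/\log n$. Make $\varphi$ constant on $[u_n,u_{n-1}/2]$ and linear on the remaining intervals. The range $[u_n/2,u_{n-1}/2]$ contributes $O(n^{-g/8})$ to (2), so $\gamma(\varphi)\le8$.

## 4 Extensions

**The rate at which $p$-variation diverges.** The same lemmas give a sharp form of Vovk's theorem that $v_p<\infty$ for $p>2$. The proof is in Appendix B.4.

**Theorem 8.** *Typically,*

$$\lim_{p\downarrow2}\frac{v_p(\omega)}{2\log(1/(p-2))}=Q^c(1).$$

**Semimartingales.** Theorems 4 and 8 hold almost surely for every real càdlàg semimartingale. The proofs use the market only through the second assertion of Lemma 1, so it suffices to check that assertion. Write the process as a locally square-integrable martingale plus a process of finite total variation $V$. The latter contributes at most $H_nV=o(a_n)$ to $\|G_n\|$. After localization, Doob's inequality shows that the martingale contributes more than $a_n/2$ with probability $O(H_n/a_n)$. The Borel–Cantelli lemma completes the check.

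**Right-continuous paths.** The results remain true if the market may choose any nonnegative right-continuous path. By Vovk (2011), such a path typically has $v_3<\infty$. It is then càdlàg and has fewer than $4^{4m}$ sampling times of level $m$ for all large $m$. Stop the level-$m$ sampling after $4^{4m}$ times. This keeps all our strategies simple, and on a typical path it affects only finitely many levels.

## 5 Concluding Discussion

Jumps prevent a trader from using leverage, but they do not change the class of gauges for which typical paths have finite variation. Experts with bounded positions and adaptive regret guarantees recover this class exactly, along with the Brownian constant. The theorem does not describe the case where $\gamma(\varphi)=\infty$ and $Q^c(1)=0$. There the answer depends on the finer structure of the jumps.

## A More on Related Work

Strongly adaptive regret was introduced by Daniely et al. (2015). Liautaud et al. (2026) give a recent use of online learning for spatially adaptive estimation.

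Our expert is related to fixed share (Herbster and Warmuth, 1998) and to the predictors of Kapralov and Panigrahy (2011), which have exponentially small regret against doing nothing. Its quadratic correction follows Cesa-Bianchi et al. (2007), and its state is a capped CUSUM statistic (Page, 1954). The supremum of the left side of Proposition 3 is an upward truncated variation. This is the quantity that arises in total variation denoising under a uniform error constraint (Łochowski and Ghomrasni, 2015).

The learner for the lower bound is a version of the Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966). Discarding atypical rises by perturbing the stake is the classical device behind lower bounds for large deviations. Covering time by steep rises is also how Taylor's lower bound proceeds.

Superhedging duality gives another route from martingale theorems to pathwise ones (Beiglböck et al., 2017; Bartl et al., 2020). Those results concern continuous paths and allow a larger class of capital processes than Fig. 1.

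## B Proofs of Technical Results

Section B.1 states the intermediate lemmas and Section B.2 proves them. Sections B.3 and B.4 prove the theorems. All stakes and thresholds are deterministic, and for each gauge we use only countably many choices of parameters.

### B.1 Proof strategy for Theorem 4

**Notation.** For $\lambda\ge2$, use the sampling times of level $\lceil4\log_2\lambda\rceil$ and set

$$X_\lambda(I)=\sum_{\tau_i\in I}d_i,\qquad A_\lambda(I)=\sum_{\tau_i\in I}d_i^2,\qquad A^\circ_\lambda(I)=\sum_{\tau_i\in I,\ d_i\text{ small}}d_i^2,\qquad D_\lambda=\sum_{d_i\text{ large}}|d_i|.$$

The first lemma controls the sampling error and the total cost of jumps.

**Lemma 10.** *Typically, for all sufficiently large $\lambda$ and all intervals $I$,*

$$|X_\lambda(I)-\omega(I)|\le\lambda^{-3},\qquad|A_\lambda(I)-Q(I)|\le\lambda^{-3},\qquad A^\circ_\lambda(I)\ge Q^c(I)-\lambda^{-3}.$$

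*Moreover, $\sum_jD_{\lambda_j}/\lambda_j<\infty$ whenever $\lambda_{j+1}\ge(1+\eta)\lambda_j$.*

Define the *excess*

$$E(\lambda,\ell)=\sup\sum_I\big(|X_\lambda(I)|-c\lambda A_\lambda(I)-\ell/\lambda\big)_+,$$

where the supremum is over finite families of disjoint intervals.

**Lemma 11.** *Let $\lambda_j\ge2$, $\lambda_{j+1}\ge(1+\eta)\lambda_j$ and $\ell_j\ge1$. Typically there are $C<\infty$ and a summable sequence $s_j\ge0$ with*

$$E(\lambda_j,\ell_j)/\lambda_j\le Ce^{-\ell_j}+s_j.$$

Assigning chunks to experts then bounds the contribution of all small increments.

**Lemma 12.** *Let $g>\gamma(\varphi)$. Typically, for every $\varepsilon>0$ there is $u>0$ such that every finite family of disjoint intervals with $|\omega(I)|\le u$ satisfies*

$$\sum_I\varphi(|\omega(I)|)\le g\sum_IQ(I)+\varepsilon.$$

For the lower bound we need many steep rises. The next lemma is deterministic.

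**Lemma 13.** *Fix $\lambda\ge2$ and $\ell>0$. There are positions $h_i\in[0,1]$, determined by $d_1,\dots,d_{i-1}$, and finitely many disjoint intervals, called runs, with the following properties. Every run $I$ satisfies*

$$\lambda\omega(I)\ge\ell+\tfrac{1-3\eta}2\lambda^2A_\lambda(I). \tag{3}$$

*If an interval $J$ contains exactly $n(J)$ runs, then*

$$\frac\eta2e^{-\ell}A^\circ_\lambda(J)\le\frac{4+3n(J)}{\lambda^2}-\frac1\lambda\sum_{\tau_i\in J}h_id_i+\frac2{\eta\lambda}\sum_{\tau_i\in J,\ d_i\text{ large}}|d_i|. \tag{4}$$

Finally, we combine runs from different scales.

**Lemma 14.** *For each $\varepsilon\in(0,1/4)$ there is $\eta>0$ with the following property. Let $\lambda_j\ge4$, $\lambda_{j+1}\ge2\lambda_j$ and $\ell_j\ge2$. Typically there is $C<\infty$ such that, for every partition $\pi$, all sufficiently large $j_0$ and all $j_1\ge j_0$, some finite family of disjoint intervals satisfies (i) and (ii).*

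*(i) Each member $I$ lies in a cell of $\pi$, and for some $j\in[j_0,j_1]$,*

$$\omega(I)\ge(1-2\varepsilon)\frac{2\ell_j}{\lambda_j},\qquad Q(I)\le(1+3\varepsilon)\frac{2\ell_j}{\lambda_j^2}.$$

*(ii) The uncovered set $U\subseteq(0,1]$ satisfies*

$$Q^c(U)\sum_{j=j_0}^{j_1}e^{-\ell_j}\le C\Big(1+\sum_{j=j_0}^{j_1}\Big[e^{-(1+\eta)\ell_j}+\frac{\lambda_{j-1}}{\lambda_j}\Big]\Big).$$

### B.2 Omitted Lemmas and Proofs

**Proof of Lemma 1.** We may assume $bH\le a$. Put $d_i(t)=\omega(\sigma_i\wedge t)-\omega(\sigma_{i-1}\wedge t)$ and

$$K(t)=G(t)^2+\sum_i(H^2-h_i^2)d_i(t)^2+H^2\big(b^2-(\omega(t)-\omega(0))^2\big).$$

Expanding the squares gives

$$K(t)=H^2b^2+\sum_i\Big[2G(\sigma_{i-1})h_i-2H^2\big(\omega(\sigma_{i-1})-\omega(0)\big)\Big]d_i(t).$$

Let $\sigma$ be the first time that $|G|\ge a$ or $\omega\ge b$. The bracketed positions taken before $\sigma$ have absolute value at most $r=2aH+2H^2b$. Consider the account

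$$S(t)=K(t\wedge\sigma)+r\big(b+\omega(t\wedge\sigma)-\omega(0)\big).$$

If $\omega(0)\ge b$, it is a positive constant. Otherwise, $S(t)\ge K(t)\ge G(t)^2$ for all $t\le\sigma$ with $\omega(t)\le b$.

The remaining case is $\omega(\sigma)>b$. Replacing this last price by $b$ would make $K(\sigma)$ nonnegative. Hence $K(\sigma)\ge-r(\omega(\sigma)-b)$, and again $S(\sigma)\ge0$.

So the account is debt-free. It starts at $3H^2b^2+2aHb\le5aHb$, and it ends with at least $a^2$ on the event in question. Dividing by $a^2$ proves the first claim. The second follows by countable subadditivity, taking a union over integers $b$. ∎

**Proof of Proposition 2.** With the sampling times of level $m$, put

$$Q_m(t)=\omega(t)^2-\omega(0)^2-2\sum_i\omega(\tau_{i-1})\big(\omega(\tau_i\wedge t)-\omega(\tau_{i-1}\wedge t)\big).$$

This equals $\sum_i(\omega(\tau_i\wedge t)-\omega(\tau_{i-1}\wedge t))^2$, so $\|Q_m-q_m\|\le16^{-m}$.

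The most recently sampled prices of levels $m$ and $m+1$ are both within $4^{-m}$ of the current price. Thus $Q_{m+1}-Q_m$ is a gain with positions bounded by $4^{1-m}$. By Lemma 1, typically $\|Q_{m+1}-Q_m\|\le2^{-m-2}$ for all large $m$. This gives a uniform limit $Q$ at the stated rate.

The limit is nondecreasing and càdlàg because each $q_m$ is. At a sampling time $|d_i-\Delta\omega(\tau_i)|\le4^{-m}$, and at any other time $|\Delta\omega|\le2\cdot4^{-m}$. Hence $\Delta q_m(s)\to\Delta\omega(s)^2$ for every $s$. ∎

**Proof of Proposition 3.** Let $y=\ell/\lambda$, and let $\bar s$ be the point of $[0,y]$ nearest to $s$. Define

$$F(z)=\int_0^z\rho\,(e^{\lambda\bar s}-1)\,ds.$$

Then $F$ is nondecreasing, vanishes on $(-\infty,0]$, and has slope $1$ on $[y,\infty)$. Put $\xi_i=d_i-c\lambda d_i^2$ and $o_i=(Z_{i-1}+\xi_i-y)_+$. We have

$$\xi_i\le Z_i-Z_{i-1}+o_i,\qquad F(Z_{i-1}+\xi_i)=F(Z_i)+o_i.$$

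By the first relation, the left side of the proposition is at most $\sum_io_i$. By the second, and since $F(Z_n)\ge0=F(Z_0)$,

$$\sum_io_i\le\sum_i\big[F(Z_{i-1}+\xi_i)-F(Z_{i-1})\big].$$

We bound each summand. If $\lambda d_i<-\eta$, then $\xi_i<0$, so the summand is at most $0\le h_id_i+|d_i|$.

Otherwise $e^{\lambda\xi_i}\le1+\lambda d_i$, because $z-cz^2\le\log(1+z)$ for $z\ge-\eta$. The function $\log(F'+\rho)$ is $\lambda$-Lipschitz. Therefore, for either sign of $\xi_i$,

$$F(Z_{i-1}+\xi_i)-F(Z_{i-1})+\rho\xi_i\le(h_i+\rho)\frac{e^{\lambda\xi_i}-1}\lambda\le(h_i+\rho)d_i.$$

In this case the summand is at most $h_id_i+c\rho\lambda d_i^2$. ∎

**Proof of Lemma 10.** The level $m$ satisfies $2^{-m}\le\lambda^{-4}$. For large $\lambda$, the first two errors are therefore at most $2\lambda^{-8}$ and $2\lambda^{-4}$.

Each step satisfies $d_i^2\le\Delta\omega(\tau_i)^2+2\lambda^{-8}|d_i|$. Also $D_\lambda\le\lambda(Q(1)+1)/\eta$. Hence

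$$A^\circ_\lambda(I)\ge Q^c(I)-2\lambda^{-4}-2\lambda^{-7}(Q(1)+1)/\eta,$$

which gives the third bound.

For large $\lambda$, a large step has $|\Delta\omega(\tau_i)|\ge|d_i|/2>\eta/(2\lambda)$. Geometric growth gives $\sum_{j:\lambda_j>x}\lambda_j^{-1}\le2/(\eta x)$ for every $x>0$. Omitting finitely many $j$, we obtain

$$\sum_j\frac{D_{\lambda_j}}{\lambda_j}\le2\sum_s|\Delta\omega(s)|\sum_{j:\ \lambda_j>\eta/(2|\Delta\omega(s)|)}\frac1{\lambda_j}\le\frac8{\eta^2}\sum_s\Delta\omega(s)^2\le\frac{8Q(1)}{\eta^2}.\qquad∎$$

**Proof of Lemma 11.** Run Expert$(\lambda_j,\ell_j)$ on $d_i$ and on $-d_i$, and call the resulting gains $G_j^+$ and $G_j^-$. Since $c\le1$ and $\rho\le2e^{-\ell_j}$, Proposition 3 gives

$$\frac{E(\lambda_j,\ell_j)}{\lambda_j}\le4e^{-\ell_j}A_{\lambda_j}((0,1])+\frac{\|G_j^+\|+\|G_j^-\|+2D_{\lambda_j}}{\lambda_j}.$$

By Lemma 1, typically $\|G_j^\pm\|\le\sqrt{\lambda_j}$ for all large $j$. Lemma 10 handles the other terms. ∎

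**Proof of Lemma 12.** Choose $g_0\in(\gamma(\varphi),g)$. Then choose $\eta$ so small that $g_1=g_0(1+\eta)^3/(1-4\eta)$ satisfies $2cg_1\le g$. Put

$$u_k=(1+\eta)^{-k},\qquad\ell_k=\frac{g_0u_{k-1}^2}{2\varphi(u_k)}.$$

On $[u_k,u_{k-1}]$ we have $g_0u^2/(2\varphi(u))\le\ell_k$. Convergence of the integral in (2) thus gives $\sum_ke^{-\ell_k}<\infty$. Discard finitely many $k$ so that $\ell_k\ge1$.

Let $\lambda(k)$ be the least integer power of $1+\eta$ that is at least $2\ell_k/u_k$. Several indices may share a stake. For each stake that occurs, let $\ell(\lambda)=\min\{\ell_k:\lambda(k)=\lambda\}$. Then $\sum_\lambda e^{-\ell(\lambda)}<\infty$, so by Lemma 11, typically

$$\sum_\lambda E(\lambda,\ell(\lambda))/\lambda<\infty. \tag{5}$$

Suppose $u_{k+1}<|\omega(I)|\le u_k$ with $k$ large. Let $\lambda=\lambda(k)$, and let $e(I)$ be the term of $I$ in the definition of $E(\lambda,\ell(\lambda))$. Since $\ell(\lambda)/\lambda\le u_k/2$, Lemma 10 gives

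$$(1-\eta)u_k\le|\omega(I)|\le c\lambda Q(I)+u_k/2+e(I)+2\lambda^{-2}.$$

For large $k$ we have $2\lambda^{-2}\le u_k^2/2\le\eta u_k$. Rearranging, and using $\lambda\le2(1+\eta)\ell_k/u_k$, yields

$$cQ(I)+\frac{e(I)}\lambda\ge\frac{(1-4\eta)u_k^2}{4(1+\eta)\ell_k}=\frac{\varphi(u_k)}{2g_1}.$$

Therefore $\varphi(|\omega(I)|)\le gQ(I)+2g_1e(I)/\lambda$. Sum this over the family. Because $\lambda(k)\to\infty$, the terms $e(I)/\lambda$ add up to at most a tail of (5), and this tail tends to zero with $u$. ∎

**Proof of Lemma 13.** Put $z_i=\lambda d_i$, $M=e^\ell/\eta$, $R_0=0$ and $h_i=R_{i-1}/M$. After a large step, reset $R_i=0$. After a small step, compute

$$R_i'=(R_{i-1}+z_i^2)\exp\big(z_i-\tfrac{1-\eta}2z_i^2\big).$$

If $R_i'<M$, set $R_i=R_i'$. Otherwise raise an *alarm* and reset $R_i=0$. Thus $0\le R_i<M$ always.

Suppose there is an alarm at step $i$, and let $j$ range over the steps since the previous reset. Write $x_j=\sum_{r=j}^iz_r$ and $a_j=\sum_{r=j}^iz_r^2$. Then

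$$M\le R_i'=\sum_jz_j^2e^{-\eta a_j}\exp\big(x_j-\tfrac{1-3\eta}2a_j\big),\qquad\sum_jz_j^2e^{-\eta a_j}\le\int_0^\infty e^{-\eta a}\,da=\frac1\eta.$$

Hence some $j$ has $x_j-\frac{1-3\eta}2a_j\ge\ell$. Choose one such $j$ and declare $(\tau_{j-1},\tau_i]$ a run. The runs are disjoint and satisfy (3).

For $|z|\le\eta$ we have $\exp(z-\frac{1-\eta}2z^2)\ge1+z$. So on a small step,

$$R_{i-1}+R_{i-1}z_i+z_i^2/2\le R_i'\le(M+1)e^\eta\le3M.$$

On a large step, $R_{i-1}(1+z_i)\le2M|z_i|/\eta$. In both cases,

$$\tfrac12z_i^2\mathbf 1_{\rm small}\le R_i-R_{i-1}-Mh_iz_i+3M\mathbf 1_{\rm alarm}+\frac{2M}\eta|z_i|\mathbf 1_{\rm large}.$$

Every alarm in $J$, except possibly the first, has its run inside $J$. So there are at most $n(J)+1$ alarms in $J$. Summing over $\tau_i\in J$ and dividing by $M\lambda^2$ gives (4). ∎

**Proof of Lemma 14.** Constants $C$ may depend on $\omega$, $\varepsilon$ and the two sequences, but not on $\pi$, $j_0$ or $j_1$. Use the runs of Lemma 13 with parameters $(\lambda,\ell)=(\lambda_j,\ell_j)$. For a run $I$, put $a=\lambda^2A_\lambda(I)/(2\ell)$. Call the run *regular* if $|a-1|\le2\varepsilon$.

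*Step 1: regular runs have the required size.* Take $\eta\le\varepsilon/2$. By (3) and Lemma 10, for large $j$ every regular run satisfies both inequalities in (i). Since $\ell_j\ge2$, it also satisfies $Q(I)\ge\lambda_j^{-2}$.

*Step 2: irregular runs are rare.* For $\theta\in\{1-\varepsilon,1+\varepsilon\}$, inequality (3) gives

$$\omega(I)-c\theta\lambda A_\lambda(I)-\frac{(1+\eta)\ell}{\theta\lambda}\ge\frac\ell{\theta\lambda}B_\theta(a),$$

where

$$B_\theta(a)=\theta-1-\eta+\big(\theta(1-3\eta)-2c\theta^2\big)a.$$

At $\eta=0$ we have $B_\theta(a)=(\theta-1)(1-\theta a)$. For $\theta=1+\varepsilon$, this is strictly decreasing in $a$ and positive at $1-2\varepsilon$. For $\theta=1-\varepsilon$, it is strictly increasing and positive at $1+2\varepsilon$. By continuity we can fix $\eta>0$ so small that, whenever $|a-1|>2\varepsilon$, one of the two values $B_\theta(a)$ is at least $\eta$.

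By Lemma 10, replacing $\omega(I)$ and $A_\lambda(I)$ with $X_{\theta\lambda}(I)$ and $A_{\theta\lambda}(I)$ changes the left side by $O(\lambda^{-2})$. So for large $j$, each irregular run contributes at least $\eta/(2\lambda_j)$ to one of the two excesses $E(\theta\lambda_j,(1+\eta)\ell_j)$. By Lemma 11, the number $n_j'$ of irregular runs satisfies

$$n_j'/\lambda_j^2\le Ce^{-(1+\eta)\ell_j}+s_j,\qquad\text{with }\sum_js_j<\infty. \tag{6}$$

*Step 3: choosing the family.* Start with the cells of $\pi$ as *gaps*. For $j=j_0,\dots,j_1$ in turn, select all regular runs of index $j$ that lie inside a gap, and remove them from the gaps. Let $n_j$ be the number selected. The selected runs are disjoint, so Step 1 gives

$$\sum_jn_j/\lambda_j^2\le Q(1). \tag{7}$$

Take $j_0$ so large that $\pi$ has at most $\lambda_{j_0-1}^2$ cells. By (7), the number $N_j$ of gaps before stage $j$ is then at most $(Q(1)+1)\lambda_{j-1}^2$.

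*Step 4: the learner loses little on the gaps.* The gaps depend on the whole path, so we need an adaptive regret bound here too. Let $h_i$ be the positions from Lemma 13 at index $j$. Run Expert$(\lambda_{j-1},1)$ on the sequence $-h_id_i$. This defines a simple strategy with positions in $[-1,1]$, whose gain we call $G_j'$. The strategy does not depend on the gaps.

The squares of the inputs $-h_id_i$ sum to at most $Q(1)+1$. The absolute values of the large inputs therefore sum to at most $\lambda_{j-1}(Q(1)+1)/\eta$. Proposition 3 gives

$$-\sum_{\text{gaps }J}\ \sum_{\tau_i\in J}h_id_i\le\frac{N_j}{\lambda_{j-1}}+\Big(2+\frac1\eta\Big)\lambda_{j-1}(Q(1)+1)+\|G_j'\|\le C\lambda_{j-1}+\sqrt{\lambda_j}.$$

The last inequality holds typically for all large $j$, by Lemma 1.

*Step 5: summation.* The gaps before stage $j$ contain $U$. By Lemma 10, their values of $A^\circ_{\lambda_j}$ add up to at least $Q^c(U)-N_j\lambda_j^{-3}$. Summing (4) over these gaps and using Step 4, we get

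$$e^{-\ell_j}Q^c(U)\le C\Big(\frac{n_j+n_j'}{\lambda_j^2}+\frac{\lambda_{j-1}}{\lambda_j}+\frac1{\sqrt{\lambda_j}}+\frac{D_{\lambda_j}}{\lambda_j}\Big).$$

Now sum over $j$. Then (6), (7) and Lemma 10 give (ii). ∎

### B.3 Proof of the main result: Theorem 4

**Finiteness.** Let $\gamma(\varphi)<g<\infty$ and $\varepsilon>0$, and take $u$ from Lemma 12. In any partition, the cells with $|\omega(I)|\le u$ contribute at most $gQ(1)+\varepsilon$. Because $\omega$ is càdlàg, the number of other cells is bounded independently of the partition. Each contributes at most $\varphi(2\|\omega\|)$. Hence $v_\varphi(\omega)<\infty$.

**Upper bound on the limit.** Choose a finite set $S$ of jump times that includes all jumps larger than $u/2$ and satisfies $\sum_{s\notin S}\Delta\omega(s)^2\le\varepsilon$. By compactness and the càdlàg property, every sufficiently short interval that misses $S$ has $|\omega(I)|\le u$.

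In a sufficiently fine partition, the cells that miss $S$ therefore contribute at most $g(Q^c(1)+\varepsilon)+\varepsilon$. The increment of the cell containing $s\in S$ tends to $\Delta\omega(s)$ as the mesh tends to zero. Letting $\varepsilon\downarrow0$ and $g\downarrow\gamma(\varphi)$ along sequences gives the upper bound in (a).

**Choice of scales for the lower bound.** Let $0<g<\gamma(\varphi)\le\infty$ and $\varepsilon\in(0,1/4)$. The integral in (2) diverges at $g$. So we can choose $u_k\in[e^{-k-1},e^{-k}]$ such that

$$b_k=\exp\Big(-\frac{gu_k^2}{2\varphi(u_k)}\Big)\qquad\text{satisfies}\qquad\sum_kb_k=\infty.$$

Define $\ell_k$ by $e^{-(1+\varepsilon)\ell_k}=b_k/(b_0+\dots+b_k)$, and put $\lambda_k=2(1-2\varepsilon)\ell_k/u_k$. Then $\ell_k\to\infty$, and $\sum_ke^{-(1+\varepsilon)\ell_k}=\infty$ by the Abel–Dini theorem. After discarding finitely many indices, we have $\ell_k\ge2$, $\lambda_k\ge4$ and

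$$(1+\varepsilon)\ell_k\ge\frac{gu_k^2}{2\varphi(u_k)}. \tag{8}$$

Next we thin these scales. Examine the indices in order of nondecreasing $\ell_k$. Keep an index $k$ if it has not been deleted, and then delete all later indices $k'$ with $|\log(\lambda_{k'}/\lambda_k)|<2\ell_k$. An index $k'$ deleted by $k$ has $\ell_{k'}\ge\ell_k$ and

$$|k'-k|\le1+2\ell_k+\log(\ell_{k'}/\ell_k)\le4\ell_{k'}.$$

Thus $e^{-(1+\varepsilon)\ell_{k'}}\le e^{-\ell_k}e^{-\varepsilon|k'-k|/4}$. The sum of these terms over all $k'$ deleted by $k$ is at most $C_\varepsilon e^{-\ell_k}$. It follows that $\sum e^{-\ell_k}=\infty$ over the kept indices.

Relabel the kept triples as $(u_j,\ell_j,\lambda_j)$, in order of increasing stake. They satisfy

$$\ell_j\to\infty,\qquad\sum_je^{-\ell_j}=\infty,\qquad\frac{\lambda_{j-1}}{\lambda_j}\le e^{-2\min\{\ell_{j-1},\ell_j\}}\le\frac12. \tag{9}$$

**Lower bound on the limit.** Fix $\delta>0$, a partition $\pi$ of mesh at most $\delta$, and a finite set $S$ of jump times. Apply Lemma 14 to the scales just chosen. By (i) and (8), each selected interval of index $j$ satisfies

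$$\omega(I)\ge u_j,\qquad Q(I)\le\frac{(1+3\varepsilon)u_j^2}{2(1-2\varepsilon)^2\ell_j}\le\frac{\varphi(\omega(I))}{g_\varepsilon},\qquad\text{where }g_\varepsilon=\frac{g(1-2\varepsilon)^2}{(1+\varepsilon)(1+3\varepsilon)}.$$

Fix $j_0$ so large that these values of $Q(I)$ are smaller than $\Delta\omega(s)^2$ for all $s\in S$. Then no selected interval meets $S$. By (9), the right side of (ii) is $o(\sum_{j_0}^{j_1}e^{-\ell_j})$ as $j_1\to\infty$. Hence $Q^c(U)\to0$.

For each $j_1$, add to the family the intervals $(s-\beta,s]$ for $s\in S$. When $\beta$ is small enough, all the intervals are disjoint and each lies in a cell of $\pi$. They are therefore cells of a refinement of $\pi$. Letting $\beta\downarrow0$ and then $j_1\to\infty$ gives

$$v_\varphi(\omega;\delta)\ge g_\varepsilon Q^c(1)+\sum_{s\in S}\varphi(|\Delta\omega(s)|).$$

Let $\delta\downarrow0$ and let $S$ exhaust the jumps. Then let $\varepsilon\downarrow0$ and $g\uparrow\gamma(\varphi)$ along sequences. This proves (b), and the lower bound in (a) when $\gamma(\varphi)>0$. When $\gamma(\varphi)=0$, the intervals $(s-\beta,s]$ alone give the lower bound. ∎

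### B.4 Proof of Theorem 8

Put $\alpha=p-2\in(0,1)$.

**Upper bound.** For $x\in(0,1]$ and $t=\log(1/x)$,

$$\frac{x^p}{2\psi(x)}=e^{-\alpha t}\log\max\{t,e\}\le e^{-\alpha t}\big(1+\log(1/\alpha)+\alpha t\big)\le\log(1/\alpha)+2.$$

Fix $g>1$ and $\varepsilon>0$. Take $u\le1$ and $S$ as in the upper bound of Section B.3, with $\varphi=\psi$. In any partition, the cells that meet $S$ or have $|\omega(I)|>u$ are bounded in number, so they contribute $O(1)$ uniformly in $\alpha$. Applying Lemma 12 to the other cells gives

$$v_p(\omega)\le2\big(\log(1/\alpha)+2\big)\big(g(Q^c(1)+\varepsilon)+\varepsilon\big)+O(1).$$

Divide by $2\log(1/\alpha)$ and let $\alpha\downarrow0$. Then let $\varepsilon\downarrow0$ and $g\downarrow1$.

**Lower bound.** Fix $\varepsilon\in(0,1/4)$. Apply Lemma 14 with the trivial partition and

$$\ell_j=\log j,\quad\lambda_j=(j!)^2\quad(j\ge8),\qquad j_0=\lceil\alpha^{-(1-2\varepsilon)}\rceil,\qquad j_1=\lceil\alpha^{-(1-\varepsilon)}\rceil.$$

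As $\alpha\downarrow0$, the right side of (ii) stays bounded, while $\sum_{j_0}^{j_1}1/j\to\infty$. Hence $Q^c(U)\to0$. By (i), every selected interval satisfies

$$\omega(I)^2\ge\frac{(1-2\varepsilon)^2}{1+3\varepsilon}\,2\log j_0\cdot Q(I),\qquad\omega(I)^\alpha\ge\lambda_{j_1}^{-\alpha}\ge e^{-2\alpha j_1\log j_1}=1-o(1).$$

Multiplying these bounds and summing over the family gives

$$\liminf_{\alpha\downarrow0}\frac{v_p(\omega)}{2\log(1/\alpha)}\ge\frac{(1-2\varepsilon)^3}{1+3\varepsilon}\,Q^c(1).$$

Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎
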